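\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{coro}[theo]{Corollary}
\newtheorem{fa}[theo]{Fact}
\theoremstyle{definition}
\newtheorem{defi}[theo]{Definition}
\newtheorem{ex}[theo]{Example}

\newcommand{\St}{\mathsf{St}}
\newcommand{\len}{\mathsf{len}}
\newcommand{\size}{\mathsf{size}}
\newcommand{\supp}{\mathsf{supp}}
\newcommand{\lab}{\mathsf{t}}
\newcommand{\nt}{{\sim}}
\newcommand{\PP}{\mathcal{P}}

\title{What labels cannot shorten:\\ worst-order lower bounds for uniform tableau systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the tableau methodology of Jarmu\.zek and Gor\'e, labels may encode anything and rules may be applied in any order. We ask whether, for a computationally easy logic, labels and rules can be chosen so that all branches are short or all tableaux are small. We consider consequence from finite sets of premisses in \emph{uniform} systems. These are possibly infinite sets of rules that mention boundedly many expressions, introduce no new propositional variables, are invariant under renaming variables and substituting indexes, and use no loop checks. Classical equivalential logic is in P, but every adequate uniform system for it has tableaux of size $2^{\Omega(n)}$. Comparative probability logic is in coNP, but every adequate uniform system for it has branches of length $2^{\Omega(n)}$. The same bound on branches holds for intuitionistic logic. A logic of the modal cube has an adequate uniform system with polynomially long branches exactly when it contains axiom~5. The bounds concern the worst order of rule application and need no complexity assumption.
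\end{abstract}

\textbf{Keywords:} branch length, comparative probability, generalized labels, Ramsey theory, tableau metatheory.

\section*{Introduction and overview}

Jarmu\.zek and Gor\'e \cite{JG} describe tableau systems for propositional logics by means of generalized labels. A label may stand for a world, a truth value, or anything else that the designer of a system finds useful. Their branch consequence relation quantifies over all complete branches, so a system comes with no preferred order of rule application. These two features suggest a question. \emph{If a logic is computationally easy, can its labels and rules be chosen so that every branch is short, or every tableau is small?}

There is an obvious guess. For an adequate system with finitely many rule schemata, polynomially long branches put finite consequence in coNP, since an open complete branch can be guessed. Polynomially large tableaux put it in P. Labels can encode computations, so one might expect both converses, in the manner of Fagin's theorem \cite{Fagin}.

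We show that both converses fail, by an exponential margin and for familiar logics. For every adequate uniform system (Definition~\ref{uniform}), on suitable inferences of size at most $n$:
\begin{itemize}
\item classical equivalential logic, which is in P, has tableaux of size $2^{\Omega(n)}$ (Theorem~\ref{equiv});
\item comparative probability logic, which is in coNP, has branches of length $2^{\Omega(n)}$ (Theorem~\ref{prob});
\item intuitionistic logic has branches of length $2^{\Omega(n)}$, while $\mathsf K$, $\mathsf{S4}$, $\mathsf{GL}$ and the three-valued logic $\mathsf K\Diamond3$ of \cite{JG} have branches of length $2^{\Omega(\sqrt n)}$ (Theorem~\ref{modal}).
\end{itemize}
Uniform rules may branch, create indexes and build new formulae, and they need not form a computable set. The bounds concern the worst order of application and inferences with many premisses. They say nothing about shortest proofs, and they do not cover loop checks.

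Three kinds of earlier work are close to ours.

First, proof complexity bounds the shortest proofs in particular calculi, such as analytic tableaux \cite{DAgostino} and modal or intuitionistic Frege systems \cite{Hrubes1,Hrubes2}. Bounds for all proof systems rest on assumptions such as $\mathrm{NP}\ne\mathrm{PSPACE}$ \cite[Corollary 2.13]{Jerabek}. We measure the longest derivations instead, and in return can let the calculus vary without any such assumption.

Second, our rules are applied as in the restricted chase of database theory. The terminating chase expresses polynomial-time queries beyond Datalog \cite{KMR}, and indeed every decidable query closed under homomorphisms \cite{BCKRT}. Datalog, which corresponds to having neither branching nor fresh indexes, cannot solve linear equations \cite{FV,ABD}. Theorem~\ref{equiv} carries that obstruction over to rules that have both features.

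Third, we borrow several tools. Trimming the output of a rule is an idea of the core chase and the frugal chase \cite{DNR,KA}. We use existential pebble games \cite{KV}, Tseitin's parity constraints on expanders \cite{Urquhart,Grigoriev}, and the partite construction \cite{NR}. Making a colouring depend only on types is a standard use of Ramsey theory; see \cite{BPT}, and \cite{BKT} for dual Ramsey obstructions in another setting. Theorem~\ref{prob}, and no other result here, depends on the recent homogeneous dual Ramsey theorem \cite{HKST}.

In Section~\ref{s1} we define uniform systems and the two measures of their cost. In Section~\ref{s2} we attach to a valid inference its skeleton, a trimmed closed tableau that records the variables on which each index depends.

Section~\ref{s3} contains the general argument. Its main step shows that an index depending on many variables can be made to appear in exponentially many copies on one branch. We then show that a skeleton without such indexes cannot exist for certain inferences, or else yields exponentially many branches. Section~\ref{s4} applies the resulting metatheorem to particular logics and ends with open questions.

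\section{Uniform rules, branches and tableaux}\label{s1}

We use the tableau language of \cite[Section 3]{JG}. Its \emph{expressions} are labelled formulae $\langle B,w(i_1,\dots,i_l)\rangle$, relational atoms on indexes, identities $i\equiv j$, and the negations of these by the tableau sign $\sim$. A set is \emph{b-inconsistent} if it contains an expression and its negation, and \emph{b-consistent} otherwise. We allow arbitrary objects as names of indexes. Finitely many indexes are \emph{constants}. They include the names of logical values and the indexes of the starting label $\lab$.

A \emph{morphism} sends propositional variables to variables and indexes to indexes, and fixes the constants. It acts on expressions in the obvious way. A set that a morphism sends into a b-consistent set is b-consistent.

An \emph{inference} is a pair $(X,A)$, where $X$ is a finite set of formulae and $A$ is a formula. Its \emph{size} is the number of occurrences of variables and connectives in it. Its starting set is
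\[\St(X,A)=\{\langle B,\lab\rangle: B\in X\}\cup\{\langle\nt A,\lab\rangle\}.\]

\begin{defi}[Uniform system]\label{uniform}
A \emph{pattern} is a tuple $\theta=\langle P;H_1,\dots,H_b\rangle$ of finite sets of expressions, with $b\ge1$ non-empty \emph{outputs} $H_j$. An index is \emph{fresh} in $\theta$ if it occurs in an output, does not occur in $P$, and is not a constant. A set $\Theta$ of patterns is a \emph{uniform system of degree} $r\ge2$ iff every $\theta\in\Theta$ satisfies:
\begin{itemize}
\item[(U1)] $|P|+|H_1|+\dots+|H_b|\le r$;
\item[(U2)] every variable occurring in an output occurs in $P$;
\item[(U3)] $h(\theta)\in\Theta$ whenever the morphism $h$ is injective on the variables of $\theta$ and sends the fresh indexes injectively to non-constant indexes not occurring in $h(P)$.
\end{itemize}
\end{defi}

\begin{defi}[Application, branch, tableau]
Let $H$ be a subset of an output of $\theta$. A morphism \emph{fulfils} $H$ in a set $Z$ if it moves only fresh indexes occurring in $H$ and sends $H$ into $Z$. The pattern $\theta$ \emph{applies} to $Z$ iff $Z$ is b-consistent, $P\subseteq Z$, no fresh index of $\theta$ occurs in $Z$, and no output is fulfilled in $Z$.

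A \emph{branch} is a sequence of sets in which every step leads from $Z$ to some $Z\cup H_j$, for a pattern that applies to $Z$. A \emph{tableau} is a finite tree of sets in which the children of each inner node $Z$ are all the sets $Z\cup H_j$, for one pattern that applies to $Z$. A finite b-consistent set to which no pattern applies is \emph{saturated}.
\end{defi}

Patterns play the role of the cores of rules in \cite{JG}. The last two conditions of applicability are the clauses (1) and (2) of \cite[Example 4.3]{JG}. By (U3), if $M$ is saturated, then every pattern with $P\subseteq M$ has an output fulfilled in $M$.

As in \cite{JG}, a branch is \emph{complete} if no pattern applies to its union, and \emph{closed} if it reaches a b-inconsistent set. We call $\Theta$ \emph{adequate} for $\models$ if, for all inferences, $X\models A$ holds iff for some $X'\subseteq X$ all complete branches from $\St(X',A)$ are closed.

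\begin{defi}[Length and size]
For a system $\Theta$, let $\len(n)$ be the supremum of the numbers of steps of branches, and $\size(n)$ the supremum of the numbers of nodes of tableaux, that start from $\St(X,A)$ for an inference of size at most $n$.
\end{defi}

Both functions are non-decreasing, and $\size(n)\ge\len(n)$.

\begin{ex}[Schematic systems]\label{smullyan}
The instances of finitely many rule schemata satisfying (U2) form a uniform system. So do the rules for $\mathsf K\Diamond3$ in \cite[Section 6]{JG}. Side conditions such as ``$B$ is a variable'', ``$B\ne C$'' or ``$B$ and $C$ share a variable'' are permitted by (U3). Smullyan's signed rules for classical logic decompose each signed subformula at most once on a branch. For them $\len(n)\le2n$ and $\size(n)\le2^{2n+1}$.\qed
\end{ex}

\begin{ex}[A system for every logic]\label{lists}
Let $\models$ be reflexive, monotone and invariant under permutations of variables, and let $*$ be any binary connective of its language. Say that $B_1*(B_2*\dots(B_l*A))$, where $l\ge0$, \emph{lists} $B_1,\dots,B_l$ over $A$. Take a second label $\lab'$ built from constants, and the patterns
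\[
\frac{\langle\nt A,\lab\rangle}{\langle A,\lab'\rangle}\qquad
\frac{\langle\nt A,\lab\rangle\quad\langle C,\lab'\rangle\quad\langle B,\lab\rangle}{\langle B*C,\lab'\rangle}\qquad
\frac{\langle\nt A,\lab\rangle\quad\langle C,\lab'\rangle}{\langle A,\lab\rangle}.
\]
In the second, $C$ lists over $A$ only formulae different from $B$. In the third, it lists formulae that entail $A$. An open complete branch contains every repetition-free list of premisses, so this uniform system is adequate. It does not branch, and $\size(n)=O(n!)$. Thus our bounds of the form $2^{\Omega(n)}$ are optimal for uniform systems up to a factor $\log n$ in the exponent.\qed
\end{ex}

Our lower bounds are trivial for large $n$ if $\len$ takes an infinite value. So in the lower-bound arguments we assume that $\Theta$ is an adequate uniform system of degree $r$ and that $\len(n)$ is finite for all $n$.

\begin{fa}\label{sat}
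$X\not\models A$ iff some saturated set includes $\St(X,A)$.
\end{fa}

\begin{proof}
If $X\not\models A$, some complete branch from $\St(X,A)$ is not closed. Its last set is saturated.

Conversely, let a saturated $M$ include $\St(X,A)$, and let $X'\subseteq X$. We build a branch from $\St(X',A)$ together with a morphism $h$ that fixes the variables and sends the current set into $M$. If a pattern applies, then by (U3) and saturation $h$ can be extended to its fresh indexes so as to send some output into $M$. We take that output. The branch stays b-consistent, and it is complete when it stops. Hence $X\not\models A$.
\end{proof}

\section{Skeletons and hidden inferences}\label{s2}

Fix an inference with $X\models A$ and a finite set $V$ of variables that do not occur in $A$. We call them \emph{movable}. The \emph{support} $\supp(B)$ of a formula is the set of its movable variables. Constants have empty support, and other indexes will receive a support when they are introduced. The support of an expression, or of a set of expressions, is the union of the supports of the formulae and indexes in it.

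\begin{defi}[Skeleton]\label{skeleton}
The \emph{skeleton} is a tree of finite sets with root $\St(X,A)$. A b-inconsistent node is a leaf. A b-consistent node $Z$ is not saturated, by Fact~\ref{sat}. Choose a pattern $\langle P;H_1,\dots,H_b\rangle$ that applies to it.\footnote{We keep apart the fresh indexes of different outputs and of different nodes. This only renames indexes.} The children of $Z$ are obtained as follows.
\begin{enumerate}
\item Write $i\preceq j$ if $H_i$ is fulfilled in $Z\cup H_j$. This is a preorder. Call $i$ \emph{minimal} if $j\preceq i$ implies $i\preceq j$. There is one child $Z_i$ for each minimal $i$.
\item Let $H=H_i$, and let $J$ be the set of its fresh indexes. Choose $\rho$ fulfilling $H$ in $Z\cup H$ with $|\rho(J)\cap J|$ least possible. Every power of $\rho$ has the same properties, so we take $\rho$ idempotent. Put $Z_i=Z\cup\rho(H)$.
\item The new indexes of $Z_i$ form the set $J'=\rho(J)\cap J$. Join two of them if they occur in one expression of $\rho(H)$. The connected components are called \emph{blocks}. For a block $K$, let $H_K$ consist of the expressions of $\rho(H)$ that contain an index from $K$.
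\item Every index of $K$ receives the same support $\supp(K)$: the union of the supports of the formulae and the non-fresh indexes in $H_K$.
\end{enumerate}
\end{defi}

The first step discards superfluous outputs, much as redundant branches are discarded in \cite{JG}. The second discards superfluous indexes.

\begin{fa}\label{child}
In the notation of Definition~\ref{skeleton}:
\begin{itemize}
\item[(a)] $\rho(Z\cup H)=Z_i$, $\ \emptyset\ne Z_i\setminus Z\subseteq H$, and $\supp(Z_i\setminus Z)\subseteq\supp(P)$;
\item[(b)] if $g$ fulfils $H_K$ in $Z\cup H$, then $g(K)\subseteq J$.
\end{itemize}
\end{fa}

\begin{proof}
For (a), note that $\rho$ fixes $Z$, that $\rho(H)\subseteq Z\cup H$, and that $H$ is not fulfilled in $Z$. The claim on supports follows from (U2). For (b), $g$ fixes every expression of $\rho(H)\setminus H_K$, so $g\rho$ fulfils $H$ in $Z\cup H$. If $g(K)\not\subseteq J$, then $|g\rho(J)\cap J|=|g(J')\cap J|<|J'|$, contrary to the choice of $\rho$.
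\end{proof}

We next describe two ways in which the validity of $(X,A)$ may be invisible on small sets of variables. A \emph{placement} is an injective map $x$ from a subset of $V$ to variables that do not occur in $X\cup\{A\}$. If $\supp(B)$ is included in its domain, $B[x]$ is the result of substituting $x$ in $B$. The placement \emph{lands in} a set $Y$ if $B[x]\in Y$ for all such $B\in X$.

\begin{defi}[Locally hidden inference]
The inference is \emph{locally $k$-hidden} iff there are a finite $Y$ with $Y\not\models A$ and a non-empty family $\PP$ of placements landing in $Y$, with domains of size at most $k$, such that:
\begin{itemize}
\item $\PP$ is closed under restriction;
\item if $x\in\PP$ has domain $T\subseteq S\subseteq V$ and $|S|\le k$, then $x$ has an extension in $\PP$ with domain $S$.
\end{itemize}
\end{defi}

\begin{defi}[Ramsey hidden inference]
The inference is \emph{Ramsey $k$-hidden} iff for every positive integer $\kappa$ there is a finite $Y$ with $Y\not\models A$ that has the following property. For every colouring $\chi$ of the placements with $\kappa$ colours, there are placements $x_S$ landing in $Y$, one with each domain $S\subseteq V$ of size at most $k$, such that
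\[\chi(x_S|_T)=\chi(x_T)\qquad\text{whenever }T\subseteq S.\]
\end{defi}

Neither notion mentions the tableau system.

\section{Facts on length and size}\label{s3}

We establish three lemmas and combine them in Subsection~\ref{ss:meta}.

\subsection{From the skeleton to long branches}

A map $x\colon V\to\{1,\dots,m\}$ determines a \emph{copy} $a^x$ of every formula, index, expression and node $a$ of the skeleton. Each movable variable $p$ is replaced by a new variable $\langle p,x(p)\rangle$. Each non-constant index $u$ is replaced by $\langle u,x|_{\supp(u)}\rangle$. Let $\pi$ be the morphism that erases the second coordinates. For formulae, indexes and expressions,
\begin{equation}\label{copies}
a^x=(a')^y\quad\text{iff}\quad a=a'\text{ and }x,y\text{ agree on }\supp(a).
\end{equation}
For a non-empty set $\Gamma$ of such maps put $Z^\Gamma=\bigcup_{x\in\Gamma}Z^x$. For the root this gives $\St(X^\Gamma,A)$.

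If $\theta$ is the pattern chosen at $Z$, its copy $\theta^{(x)}=\langle P^x;H_1^{(x)},\dots,H_b^{(x)}\rangle$ is formed in the same way, except that each fresh index $u$ is replaced by a new index $u_x$ used for this $x$ only. By (U3), $\theta^{(x)}\in\Theta$.

\begin{lem}[On replication]\label{replication}
For every b-consistent node $Z$ and every $\Gamma$ there is a branch from $\St(X^\Gamma,A)$ whose last set $W$ includes $Z^\Gamma$. Moreover, some morphism $\tau$ sends $W$ into $Z^\Gamma$ and fixes all variables and all indexes of $Z^\Gamma$.
\end{lem}

\begin{proof}
This is clear for the root. Assume it for $Z$, and let $Z_i$ be a b-consistent child, with $H,J,\rho$ as in Definition~\ref{skeleton}.

\emph{Extending the branch.} Go through the maps $x\in\Gamma$ in some order. Whenever $\theta^{(x)}$ applies to the current set, apply it and take the output $H^{(x)}$. At every stage the current set is
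\[W'=W\cup\bigcup_{y\in\Delta}H^{(y)},\]
where $\Delta$ consists of the maps used so far. Let $\sigma$ act as $\pi\tau$ on $W$ and send each $u_y$ to $u$. Then $\sigma(W')\subseteq Z\cup H$. So $\rho\sigma(W')\subseteq Z_i$, and $W'$ is b-consistent.

\emph{Every copy of $H$ becomes fulfilled.} Suppose that $\theta^{(x)}$ does not apply when its turn comes. Since $P^x\subseteq W$, some $g$ fulfils some $H_j^{(x)}$ in $W'$. Then $u\mapsto\sigma g(u_x)$ fulfils $H_j$ in $Z\cup H$, so $j\preceq i$. By minimality of $i$, some $f$ fulfils $H$ in $Z\cup H_j$. Let $h$ act as $a\mapsto a^x$ on $Z$ and as $u\mapsto g(u_x)$ on the fresh indexes of $H_j$. Then $h(Z\cup H_j)\subseteq W'$, so $u_x\mapsto hf(u)$ fulfils $H^{(x)}$ in $W'$.

From now on $W'$ and $\Delta$ refer to the final stage. For every $x\in\Gamma$, some $g_x$ fulfils $H^{(x)}$ in $W'$.

\emph{Every copy of a block is created.} We claim that for each block $K$ and each $x\in\Gamma$, some $y\in\Delta$ agrees with $x$ on $\supp(K)$. The map $u\mapsto\sigma g_x(u_x)$, for $u\in K$, fulfils $H_K$ in $Z\cup H$. By Fact~\ref{child}(b) its values lie in $J$. Since $\sigma(W)\subseteq Z$, each $g_x(u_x)$ with $u\in K$ is therefore a fresh index of some $H^{(y)}$, $y\in\Delta$.

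An expression of $W'$ that contains such an index belongs to $H^{(y)}$, and contains no fresh index of another copy. As $K$ is connected, $y$ is the same for all $u\in K$, and $g_x(H_K^{(x)})\subseteq H^{(y)}$. Hence, for every formula or non-fresh index $a$ of $H_K$, the copy $a^x$ occurs in $H^{(y)}$. By \eqref{copies}, $x$ and $y$ agree on $\supp(a)$. This proves the claim.

\emph{Renaming.} For each block $K$ and each restriction of a member of $\Gamma$ to $\supp(K)$, select one $y\in\Delta$ with that restriction. Rename $u_y$ as $u^y$ for all $u\in K$. The renaming is injective, so we still have a branch. Now $W'$ includes $(H_K)^x$ for all $K$ and $x$. Any other expression $e\in Z_i\setminus Z$ belongs to $H$ and has no fresh index, so $e^x\in g_x(H^{(x)})\subseteq W'$. Thus $Z_i^\Gamma\subseteq W'$.

Finally, extend $\tau$ by $u_y\mapsto\rho(u)^y$. The extension sends $H^{(y)}$ onto $\rho(H)^y\subseteq Z_i^\Gamma$. It fixes the renamed indexes, because $\rho$ fixes $J'$.
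\end{proof}

\begin{lem}[On small supports]\label{narrow}
Let $(X,A)$ have size $n$, and let every premiss have at most $v$ movable variables. Suppose that $c\ge v$ and $r\cdot\len(2^vn)\le2^c$. Then the skeleton is finite. Every expression in a b-consistent node has support of size at most $c$, and every expression in a leaf has support of size at most $rc$.
\end{lem}

\begin{proof}
Apply Lemma~\ref{replication} to a b-consistent node $Z$ and $\Gamma=\{1,2\}^V$. The inference $(X^\Gamma,A)$ has size at most $2^vn$, and one step adds at most $r$ expressions. So at most $2^c$ expressions of $Z^\Gamma$ lie outside the starting set. By \eqref{copies}, an expression $e\in Z$ outside the root contributes $2^{|\supp(e)|}$ of them, and different expressions contribute different ones.

Hence $|\supp(e)|\le c$, and $Z$ has at most $2^c$ expressions outside the root. Expressions of the root have support of size at most $v\le c$. By Fact~\ref{child}(a), the depth of $Z$ is at most $2^c$, and the bound for leaves follows too.
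\end{proof}

\subsection{From the skeleton to saturated sets}

Let $M$ be a saturated set. For an index $u$ of the skeleton and a placement $x$ defined on $\supp(u)$, we define an index $u[x]$ that depends only on $x|_{\supp(u)}$. Together with $B[x]$ this defines $e[x]$ for expressions $e$.

Constants are left unchanged. Blocks are treated from the root downwards. For a block $K$ and a placement $x$ with domain $\supp(K)$, choose the indexes $u[x]$, $u\in K$, so that $H_K[x]\subseteq M$ if this is possible, and arbitrarily otherwise.

\begin{defi}[Verification]
A placement $x$ \emph{verifies} an expression $e$ iff it is defined on $\supp(e)$ and $e[x]\in M$. It verifies a set iff it verifies all its members. Let $\langle P;H_1,\dots,H_b\rangle$ be the pattern chosen at some node, and let $x$ be defined on $\supp(P)$. The output $H_j$ \emph{holds at} $x$ iff it is sent into $M$ by some morphism that agrees with $a\mapsto a[x]$ on the variables and indexes of $P$.
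\end{defi}

Whether $x$ verifies $e$ depends only on $x|_{\supp(e)}$. Whether $H_j$ holds at $x$ depends only on $x|_{\supp(P)}$.

\begin{lem}[On passing to a child]\label{step}
Let $Z$ be an inner node with pattern $\langle P;H_1,\dots,H_b\rangle$. There are a set $C$ with $P\subseteq C\subseteq Z$ and $|C|\le r^2$, and for each $j$ a child $Z_{i(j)}$, such that for every placement $x$ that verifies $C$:
\begin{itemize}
\item[(a)] some output holds at $x$;
\item[(b)] if $H_j$ holds at $x$, then $x$ verifies $Z_{i(j)}\setminus Z$.
\end{itemize}
\end{lem}

\begin{proof}
For each $j$ choose a minimal $i(j)\preceq j$ and a morphism $f_j$ fulfilling $H_{i(j)}$ in $Z\cup H_j$. Let $C$ be the union of $P$ and the sets $f_j(H_{i(j)})\cap Z$. By (U1), $|C|\le|P|+(r-|P|)^2\le r^2$.

The map $a\mapsto a[x]$ is injective on the variables of $P$, and $P[x]\subseteq M$. So (a) follows from (U3) and saturation.

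Suppose that $H_j$ holds at $x$, and put $i=i(j)$. The fresh indexes of $H_j$ do not occur in $Z$. So some $g$ agrees with $a\mapsto a[x]$ on $C$ and sends $C\cup H_j$ into $M$. Then $gf_j$ shows that $H_i$ holds at $x$. In particular, $x$ verifies the expressions of $Z_i\setminus Z$ that have no fresh index. Also, for every block $K$ of $Z_i$ it was possible to achieve $H_K[x]\subseteq M$, so the chosen indexes achieve it. This proves (b).
\end{proof}

\subsection{Metatheorem on hidden inferences, length and size}\label{ss:meta}

\begin{theo}[Lower Bound Metatheorem]\label{meta}
Let $\Theta$ be an adequate uniform system of degree $r$ for which $\len$ is finite. Let $X\models A$ be an inference of size $n$ in which every premiss has at most $v$ movable variables, and let $k\ge r^2v$.
\begin{itemize}
\item[(a)] If the inference is Ramsey $k$-hidden, then $r\cdot\len(2^vn)>2^{k/r^2}$.
\item[(b)] If it is locally $k$-hidden, then $r\cdot\len(2^vn)>2^{k/r^2}$, or else $\size(mn)\ge2^m$ for all $m\ge1$.
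\end{itemize}
\end{theo}

\begin{proof}
Suppose that $r\cdot\len(2^vn)\le2^c$, where $c=k/r^2$. By Lemma~\ref{narrow} the skeleton is finite. Each of its expressions, and each set $C$ from Lemma~\ref{step}, has support of size at most $k$.

(a) Let $\kappa$ be the number of sets of expressions of the skeleton. Take the corresponding $Y$ and a saturated $M\supseteq\St(Y,A)$. Colour each placement by the set of expressions of the skeleton that it verifies, and obtain the placements $x_S$. Call $e$ \emph{true} if $x_{\supp(e)}$ verifies it. Whenever $\supp(e)\subseteq S$, the placement $x_S$ verifies $e$ iff $e$ is true.

The expressions of the root are true, because the placements land in $Y$. Suppose that all expressions of an inner node $Z$ are true. Then $x_{\supp(C)}$ verifies $C$. By Lemma~\ref{step} it verifies $Z_i\setminus Z$ for some child $Z_i$, so all expressions of $Z_i$ are true. In this way we reach a leaf, where an expression and its negation are both true. They have the same support, so $M$ is b-inconsistent. This is a contradiction.

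(b) Take $Y$, $\PP$ and a saturated $M\supseteq\St(Y,A)$. This time call $e$ \emph{true} if every member of $\PP$ defined on $\supp(e)$ verifies it. Again all expressions of the root are true, and no leaf has this property. So there is an inner node $Z$ that consists of true expressions while none of its children does. Let $\theta=\langle P;H_1,\dots,H_b\rangle$ be its pattern, and let $\PP_0$ consist of the members of $\PP$ with domain $\supp(P)$.

Every member of $\PP_0$ extends in $\PP$ to $\supp(C)$, and the extension verifies $C$. So some output holds at each member of $\PP_0$. On the other hand, each $H_j$ fails to hold at some $x_j\in\PP_0$. Indeed, take $e\in Z_{i(j)}\setminus Z$ that is not true, and a member of $\PP$ with domain $\supp(e)$ that does not verify it. Extend it in $\PP$ to $\supp(C)$, apply Lemma~\ref{step}(b), and restrict to $\supp(P)$.

Choose $y^0\in\PP_0$ and an output $H_{j_0}$ that holds at it. Put $y^1=x_{j_0}$, and choose an output $H_{j_1}$ that holds at $y^1$. Apply Lemma~\ref{replication} to $Z$ and the set $\Gamma$ of constant maps, which we denote by $1,\dots,m$. This gives $W$ and $\tau$. For $s\in\{0,1\}^d$ with $0\le d\le m$ put
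\[W_s=W\cup H_{j_{s_1}}^{(1)}\cup\dots\cup H_{j_{s_d}}^{(d)}.\]

\emph{Claim.} Let $y_l=y^{s_l}$ for $l\le d$, and let $y_l\in\PP_0$ be arbitrary for $d<l\le m$. For every $D\subseteq W_s$ with $|D|\le r$ there is a morphism $h$ with $h(D)\subseteq M$ such that $h(a^l)=a[y_l]$ for all $l$ and all variables and indexes $a$ of $P$.

To prove this, put $S=\supp(P)\cup\supp(\pi\tau(D\cap W))$. Then $|S|\le2rc\le k$, so each $y_l$ extends to some $z_l\in\PP$ with domain $S$. For variables and indexes $a$ of $Z$ with support in $S$, put $h_0(a^l)=a[z_l]$. This is well defined, since by \eqref{copies} different copies share only objects with empty support. Extend $h_0$ arbitrarily to a morphism, and let $h=h_0\tau$ on $W$. If $e\in D\cap W$, then $\tau(e)=e_0^l$ for some $l$ and some true $e_0\in Z$ with support in $S$. So $h(e)=e_0[z_l]\in M$. For $l\le d$, the output $H_{j_{s_l}}$ holds at $y_l$, so we can define $h$ on the fresh indexes of $H_{j_{s_l}}^{(l)}$ so as to send that set into $M$. The claim follows.

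Applied to a pair $D$, the claim shows that $W_s$ is b-consistent. Let $d<m$, and suppose that $g$ fulfils $H_j^{(d+1)}$ in $W_s$. The claim for $D=g(H_j^{(d+1)})$ and $y_{d+1}=x_j$ shows that $H_j$ holds at $x_j$, which is false. So $\theta^{(d+1)}$ applies to $W_s$, and both $W_{s0}$ and $W_{s1}$ are among the resulting sets.

These two sets differ. Otherwise the claim for $D=H_{j_0}^{(d+1)}\subseteq W_{s1}$ would show that $H_{j_0}$ holds at $y^1=x_{j_0}$. Hence all the sets $W_s$ occur at distinct nodes of one tableau with root $\St(X^\Gamma,A)$. That inference has size at most $mn$, so $\size(mn)\ge2^m$.
\end{proof}

\section{Applications to particular logics}\label{s4}

It remains to find hidden inferences. All of ours are built on the same graphs.

\begin{fa}\label{expander}
There is $\varepsilon>0$ such that for every large even $N$ there is a connected cubic graph $F$ on $\{1,\dots,N\}$ with the following property. If $S$ is a set of at most $k=\lfloor\varepsilon N\rfloor$ vertices, or of at most $k$ edges, then $F-S$ has a component $\beta(S)$ with more than $N/2$ vertices.
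\end{fa}

\begin{proof}
For some $\eta>0$ and all large even $N$ there is a cubic graph in which at least $\eta|U|$ edges leave each set $U$ of at most $N/2$ vertices \cite{Bollobas}. Breaking it into such sets requires the deletion of at least $\eta N/2$ edges. So $\varepsilon=\eta/7$ suffices.
\end{proof}

We keep the notation $F,N,k,\beta$. If $T\subseteq S$, then $\beta(S)\subseteq\beta(T)$.

For an assignment $z$ of bits to the edges, let $\partial z(u)$ be the sum modulo $2$ of the bits at the vertex $u$. Let $\nu_0(1)=1$ and $\nu_0(u)=0$ for $u\ne1$. Since $\sum_u\partial z(u)=0$, no $z$ satisfies $\partial z=\nu_0$. The next, standard, fact says that this cannot be seen on $k$ edges.

\begin{fa}\label{parity}
For every $\nu\colon\{1,\dots,N\}\to\{0,1\}$ and every set $S$ of at most $k$ edges there is a rational probability distribution $\lambda_{S,\nu}$ on $\{0,1\}^S$ such that:
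\begin{itemize}
\item[(a)] its marginal on $T\subseteq S$ is $\lambda_{T,\nu}$;
\item[(b)] if $S$ contains the three edges at $u$, then $\partial z(u)=\nu(u)$ with probability $1$;
\item[(c)] each member of $\{0,1\}^S$ has positive probability for some $\nu$.
\end{itemize}
\end{fa}

\begin{proof}
For a vertex $w$, let $\Lambda_w$ consist of the assignments with $\partial z(u)=\nu(u)$ for all $u\ne w$. It is non-empty, as $F$ is connected. Let $\lambda_{S,\nu}$ be the distribution of $z|_S$ for $z$ uniform in $\Lambda_w$, where $w\in\beta(S)$.

This does not depend on $w$. If $\sum_u\nu(u)$ is even, all the sets $\Lambda_w$ coincide. If it is odd, flipping the bits on a path from $w$ to $w'$ that avoids $S$ is a bijection from $\Lambda_w$ to $\Lambda_{w'}$. Now (a) follows from $\beta(S)\subseteq\beta(T)$. In (b) the vertex $u$ is isolated in $F-S$, so $u\ne w$. For (c), extend the given assignment to some $z$ and take $\nu=\partial z$.
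\end{proof}

\subsection{Equivalential logic}

Classical consequence between formulae built with $\leftrightarrow$ alone is decidable in polynomial time by Gaussian elimination.

\begin{theo}[On large tableaux]\label{equiv}
Suppose that a logic has a primitive or defined connective $\leftrightarrow$, and that its consequence relation is classical on formulae built with $\leftrightarrow$ alone. Then every adequate uniform system for it has $\size(n)\ge2^{\Omega(n)}$.
\end{theo}

\begin{proof}
Use the edges of $F$ as the movable variables, and let $q$ be another variable. For a vertex $u$ with edges $a,a',a''$, let $B_u$ be $a\leftrightarrow(a'\leftrightarrow a'')$ if $u\ne1$, and $q\leftrightarrow(a\leftrightarrow(a'\leftrightarrow a''))$ if $u=1$. Let $X=\{B_1,\dots,B_N\}$. If $q$ is false and $z$ marks the false edges, then $B_u$ is true iff $\partial z(u)=\nu_0(u)$. Hence $X\models q$.

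Take new variables $a_0,a_1$ for each edge $a$. Make every $a_0$ true, every $a_1$ false, and $q$ false. A partial assignment $z$ gives the placement $x_z\colon a\mapsto a_{z(a)}$. Let $Y$ consist of the true formulae of the form $B_u[x_z]$, so that $Y\not\models q$. Let $\PP$ consist of all $x_z$ such that $z$ has positive probability in some $\lambda_{S,\nu_0}$. By Fact~\ref{parity}(a) and (b), the inference is locally $k$-hidden.

It has size $O(N)$, and $v=3$. If the second alternative of Theorem~\ref{meta}(b) holds for one $N$, we are done. Otherwise the first holds for all large even $N$, and $\size(n)\ge\len(n)\ge2^{\Omega(n)}$.
\end{proof}

In view of Example~\ref{smullyan}, Smullyan's rules are therefore optimal among all uniform systems for classical logic, up to the constant in the exponent of $\size$.

\subsection{Comparative probability}

The language has the Boolean connectives and a binary connective $\succcurlyeq$. A model is a finite set of worlds with a valuation and a probability measure $\mu$. The formula $B\succcurlyeq C$ is true at a world iff $\mu(B)\ge\mu(C)$, where a formula stands for the set of worlds at which it is true. Consequence is preservation of truth at a world. Finite consequence is in coNP: guess the truth values of the variables and of the $\succcurlyeq$-subformulae at a refuting world, and use the NP bound of \cite{FHM} for linear inequalities between probabilities.

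A \emph{weighted set} is a finite linearly ordered set with a strictly positive rational probability measure. A \emph{projection} between weighted sets is a measure-preserving map $f$ such that $\max f^{-1}(a)$ increases with $a$. Projections are closed under composition. They are dual to the embeddings of naturally ordered finite measure algebras, whose Ramsey property reads as follows.\footnote{It follows from the homogeneous dual Ramsey theorem \cite[Theorem 2]{HKST} by \cite[Proposition 5.3]{KST}; see \cite[Section 3]{Melleray} for the statement and this deduction. An independent proof of that theorem, announced by Bourneuf, Kiladjian and Thomass\'e, is acknowledged in \cite{HKST}.}

\begin{theo}[Hubi\v cka, Kone\v cn\'y, Soki\'c and Todor\v cevi\'c]\label{hkst}
Let $Q,Q'$ be weighted sets such that $Q$ has a projection to $Q'$, and let $\kappa\ge1$. There is a weighted set $R$ such that, for every $\kappa$-colouring of the projections $R\to Q'$, there is a projection $g\colon R\to Q$ for which all composites $fg$ with projections $f\colon Q\to Q'$ have the same colour.
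\end{theo}

\begin{theo}[On long branches in coNP]\label{prob}
Every adequate uniform system for comparative probability logic has $\len(n)\ge2^{\Omega(n)}$.
\end{theo}

\begin{proof}
Let $d$ be least with $2^d>N$. The movable variables are the edges of $F$ and further variables $o,s_0,\dots,s_d$. Let $D_u$ be a Boolean formula in the three edges at $u$ saying that $\partial z(u)\ne\nu_0(u)$, where $z$ marks the true edges. Let $X$ consist of
\[s_0\succcurlyeq D_u,\qquad(s_j\wedge o)\succcurlyeq s_{j-1},\qquad(s_j\wedge\neg o)\succcurlyeq s_{j-1},\]
for all vertices $u$ and $1\le j\le d$. At every world some $D_u$ is true. So $X$ forces $\mu(s_0)\ge1/N$ and $\mu(s_d)\ge2^d/N>1$. Hence $X\models q$ for a new variable $q$. This inference has size $O(N)$, and $v=4$. By Theorem~\ref{meta}(a) it suffices to show that it is Ramsey $k$-hidden.

\emph{Local measures.} Put $\delta=2^{-d-1}$. For $S\subseteq V$ with $|S|\le k$, define a measure on $Q_S=\{0,1\}^S$ as follows. Obtain $\nu$ by changing each value of $\nu_0$ independently with probability $\delta$. Draw the values on the set $S'$ of edges in $S$ from $\lambda_{S',\nu}$. Independently make $s_j$ true with probability $2^j\delta$, and $o$ true with probability $1/2$.

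By Fact~\ref{parity} these measures are rational, strictly positive and compatible with restriction. If $S$ contains the edges at $u$, then $D_u$ has probability $\delta$. So every premiss with support in $S$ is true in $Q_S$.

Order each $Q_S$ lexicographically, using one fixed order of $V$. The restriction $Q_S\to Q_T$ is a projection, because the greatest extension of an assignment is its extension by ones. Let $Q$ be the product of all the $Q_S$, with the product measure and the lexicographic order. The coordinate maps $f_S\colon Q\to Q_S$ are projections as well.

\emph{The invalid inference.} Given $\kappa$, apply Theorem~\ref{hkst} once for each $Q_S$, starting from $Q$ and using each resulting set in the next application. We obtain $R$ with the following property. For every $\kappa$-colouring of the projections from $R$ to the sets $Q_S$, there is a projection $g\colon R\to Q$ such that the colour of $fg$, for a projection $f\colon Q\to Q_S$, depends only on $S$.

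Make $R$ into a model in which $q$ is false everywhere. For $p\in V$ and $U\subseteq R$, take a new variable $p_U$ that is true exactly on $U$. A projection $f\colon R\to Q_S$ gives the placement
\[x_f\colon p\mapsto p_{\{w\in R\,:\,f(w)(p)=1\}}\qquad(p\in S).\]
Let $Y$ consist of all $B[x_f]$ such that $B\in X$ and $x_f$ is defined on $\supp(B)$. Since projections preserve measure, $Y$ is true in $R$. So $Y\not\models q$, and every $x_f$ lands in $Y$.

A colouring of placements colours each projection $f$ by the colour of $x_f$. Take $g$ as above, and put $x_S=x_{f_Sg}$. For $T\subseteq S$ we have $x_S|_T=x_{fg}$, where $f$ is $f_S$ followed by restriction to $T$. Both $f$ and $f_T$ are projections $Q\to Q_T$. So $x_S|_T$ and $x_T$ have the same colour.
\end{proof}

\subsection{Intuitionistic and modal logics}

An \emph{$F$-graph} is a finite graph $G$ with a homomorphism to $F$. A vertex or edge of $G$ lies \emph{over} its image, and maps between $F$-graphs are homomorphisms that respect this. A \emph{section over} a set $S$ of vertices of $F$ chooses a vertex over each $u\in S$, so that the vertices chosen over adjacent vertices are adjacent. We call $G$ \emph{$F$-free} if it has no section over all of $F$.

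\begin{lem}[On sections]\label{sections}
For every $\kappa$ there is an $F$-free $F$-graph $G$, with a vertex over every vertex of $F$, that has the following property. For every $\kappa$-colouring $\chi$ of its sections there are sections $x_S$ over the sets $S$ of at most $k$ vertices such that $\chi(x_S|_T)=\chi(x_T)$ whenever $T\subseteq S$.
\end{lem}

\begin{proof}
Call a set $U$ of vertices \emph{good} if $F-U$ is non-empty and connected. Put $\kappa'=\kappa^{2^N}$. We first show that for every good $U$ and every $F$-free $G$ there is an $F$-free $G'$ such that:
\begin{itemize}
\item[$(*)$] for every $\kappa'$-colouring of the sections of $G'$ over $U$, there is a map $\varphi\colon G\to G'$ for which the sections $\varphi x$, with $x$ a section of $G$ over $U$, all have the same colour.
\end{itemize}
Let $\Sigma$ be the set of sections of $G$ over $U$. If $|\Sigma|\le1$, take $G'=G$. Otherwise the Hales--Jewett theorem \cite{HJ} gives $d$ such that every $\kappa'$-colouring of $\Sigma^d$ has a monochromatic line. Here a line is obtained by fixing letters in some coordinates and letting the other, \emph{active}, coordinates run through $\Sigma$ together; at least one coordinate is active.

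Let $G_U$ be the part of $G$ over $U$. The vertices of the power $G_U^d$ over $u\in U$ are the $d$-tuples of vertices over $u$. Two tuples are adjacent if they are adjacent in every coordinate. Each word in $\Sigma^d$ is a section of this power. A line $\ell$ gives an embedding $\varphi_\ell\colon G_U\to G_U^d$. It sends a vertex $a$ over $u$ to the tuple that has $a$ in the active coordinates and $x(u)$ in each coordinate fixed to $x$. Form $G'$ by gluing a separate copy of $G$ to the power along each $\varphi_\ell$. The copy glued along a monochromatic line witnesses $(*)$.

Suppose that $G'$ has a section over $F$. As $F-U$ is connected, its values outside $U$ lie in a single copy of $G$, glued along some $\ell$. Projection to an active coordinate of $\ell$ is a map $G_U^d\to G_U$ that inverts $\varphi_\ell$. Applying it to the values over $U$ gives a section of $G$ over $F$, which is impossible. So $G'$ is $F$-free.

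Now let $G_0$ be the disjoint union of the graphs $F-w$, for all vertices $w$. It is $F$-free, as $F$ is connected. Apply the construction successively for all good $U$, and call the result $G$. Given $\chi$, recolour a section $x$ over $U$ by the tuple $(\chi(x|_T))_{T\subseteq U}$. Using $(*)$ in reverse order, we obtain a map $G_0\to G$ under which, for each good $U$, all sections of $G_0$ over $U$ receive the same new colour.

Let $z_w$ be the section of $G$ given by the image of $F-w$. If $|T|\le k$, the complement of $\beta(T)$ is good and includes $T$. So $\chi(z_w|_T)$ is the same for all $w\in\beta(T)$. Put $x_S=z_w|_S$ for some $w\in\beta(S)$. Since $\beta(S)\subseteq\beta(T)$ for $T\subseteq S$, these sections are as required.
\end{proof}

The encodings below are variants of those that Statman \cite{Statman} and Ladner \cite{Ladner} used for PSPACE-hardness. Modal consequence is local, as in \cite{JG}.

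\begin{theo}[On long branches in Kripke semantics]\label{modal}\leavevmode
\begin{itemize}
\item[(a)] Every adequate uniform system for intuitionistic logic, or for its implicational fragment, has $\len(n)\ge2^{\Omega(n)}$.
\item[(b)] Every adequate uniform system for a normal modal logic included in $\mathsf{GL}$, $\mathsf{Grz}$ or $\mathsf{KTB}$ has $\len(n)\ge2^{\Omega(\sqrt n)}$. The same holds for $\mathsf K\Diamond3$.
\end{itemize}
\end{theo}

\begin{proof}
We define a formula $A$ and, for each $F$-graph $G$, a set $X_G$. They use a variable $p_a$ for each vertex $a$ of $G$, a variable $s_f$ for each edge $f$ of $F$, and variables $l_0,\dots,l_N$. We write an edge of $G$ as $ab$ with $a$ over the smaller vertex.

The valid inference will be $(X_F,A)$, with movable variables $p_1,\dots,p_N$, so $v=2$. For $G$ from Lemma~\ref{sections}, a section $x$ gives the placement $p_u\mapsto p_{x(u)}$, which will land in $X_G$. Thus $(X_F,A)$ is Ramsey $k$-hidden once we show that $X_F\models A$ and $X_G\not\models A$.

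The worlds of the countermodels are the sequences $(a_1,\dots,a_j)$, where $0\le j\le N$ and $a_u$ is a vertex of $G$ over $u$. The variable $p_a$ is true at a sequence iff $a$ occurs in it. The variable $s_f$ is true iff the sequence contains both ends of an edge over $f$. Since $G$ is $F$-free, no sequence makes all the $s_f$ true.

(a) Let $A=l_0$. Let $X_G$ consist of
\begin{itemize}
\item $(p_a\to l_u)\to l_{u-1}$, for each vertex $a$ over $u$;
\item $p_a\to(p_b\to s_f)$, for each edge $ab$ over $f$;
\item $s_{f_1}\to(s_{f_2}\to\dots(s_{f_{3N/2}}\to l_N))$, where $f_1,f_2,\dots$ are the edges of $F$.
\end{itemize}
Suppose that a world of a Kripke model forces $X_F$ but not $l_0$. The first group of premisses gives worlds $w_1\le\dots\le w_N$ above it such that $w_u$ forces $p_u$ but not $l_u$. Then $w_N$ forces all $p_u$, hence all $s_f$, hence $l_N$. This contradiction shows that $X_F\models A$.

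Order the sequences by extension, and make $l_u$ true at those of length greater than $u$. The second and third groups are forced everywhere. A sequence that does not force $l_{u-1}$ extends to one of length $u$ ending in $a$, so it does not force $p_a\to l_u$. Hence the empty sequence forces $X_G$ but not $l_0$. As $(X_F,A)$ has size $O(N)$, Theorem~\ref{meta}(a) gives the bound.

(b) Write $\Box_uB$ for $\Box(l_u\to B)$ and $\Diamond_uB$ for $\Diamond(l_u\wedge B)$. Let $A=\Diamond_1\cdots\Diamond_N\bigwedge_fs_f$. Let $X_G$ consist of
\begin{itemize}
\item $\Box_1\cdots\Box_{u-1}\Diamond_u\Box_{u+1}\cdots\Box_N\,p_a$, for each vertex $a$ over $u$;
\item $\Box_1\cdots\Box_N(p_a\wedge p_b\to s_f)$, for each edge $ab$ over $f$.
\end{itemize}
From a world satisfying $X_F$, make $N$ steps, following at step $u$ the diamond in the premiss for $p_u$. The last world satisfies all $p_u$, hence all $s_f$. So $X_F\models A$ already in $\mathsf K$.

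Now make $l_u$ true at the sequences of length $u$. Take the transitive, the reflexive transitive, or the reflexive symmetric closure of one-step extension. These are frames for $\mathsf{GL}$, $\mathsf{Grz}$ and $\mathsf{KTB}$, respectively. In each, the successors of a sequence of length $u-1$ that satisfy $l_u$ are exactly its one-step extensions. So the empty sequence satisfies $X_G$ but not $A$. As $(X_F,A)$ has size $O(N^2)$, Theorem~\ref{meta}(a) gives the bound.

For $\mathsf K\Diamond3$, read $\Box$ as $\neg\Diamond\neg$ and replace every variable $p$ by $\neg(p\to\neg p)$. This formula has value $1$ if $p$ has value $1$, and value $0$ otherwise. Our formulae are then evaluated as in $\mathsf K$ along the arbitrary relation $R^\Diamond$, and the same argument applies.
\end{proof}

The modal cube consists of the fifteen logics obtained from $\mathsf K$ by adding some of the axioms D, T, B, 4 and 5. The next result is an unconditional counterpart, for uniform tableau systems, of the NP--PSPACE gap studied in \cite{Ladner,HR}.

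\begin{coro}[Dichotomy for the modal cube]
A logic of the modal cube has an adequate uniform system with polynomially bounded $\len$ iff it contains axiom 5.
\end{coro}

\begin{proof}
Each of the nine logics without 5 is included in $\mathsf{KTB}$ or $\mathsf{Grz}$, so Theorem~\ref{modal}(b) applies.

For the other six we use the familiar shape of rooted Euclidean frames (see \cite{HR}). The worlds reachable in at least one step form a possibly empty cluster, and each of them sees exactly that cluster. Let $0$ be the starting index. Let the atoms $\mathsf s(j)$ and $\mathsf c(j)$ say that the root sees $j$ and that $j$ is in the cluster. Take the signed classical rules at every index, together with
\[
\frac{\langle\Box B,0\rangle\quad\mathsf s(j)}{\langle B,j\rangle}\qquad
\frac{\langle\nt\Box B,0\rangle}{\mathsf s(j)\quad\mathsf c(j)\quad\langle\nt B,j\rangle}
\]
\[
\frac{\langle\Box B,i\rangle\quad\mathsf c(i)\quad\mathsf c(j)}{\langle B,j\rangle}\qquad
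\frac{\langle\nt\Box B,i\rangle\quad\mathsf c(i)}{\mathsf c(j)\quad\langle\nt B,j\rangle}.
\]
For D add the pattern with no premiss and output $\{\mathsf s(j),\mathsf c(j)\}$. For 4 add $\mathsf c(j)/\mathsf s(j)$. For B add both this and $\mathsf c(j)/\mathsf c(0)$.

Every rooted countermodel guides an open complete branch. Conversely, an open complete branch defines a frame of the required kind, in which $0$ sees every $j$ with $\mathsf s(j)$ and all indexes with $\mathsf c$ see each other. Induction on formulae shows that its signed formulae are satisfied there. So the system is adequate. The outputs with a fresh index do not mention $i$, so each subformula creates at most two indexes on a branch. Hence $\len(n)=O(n^2)$.
\end{proof}

Several questions remain. Our branches are produced by an unfavourable order of application. Do the bounds survive if non-branching rules without fresh indexes must be applied first? Do they survive loop checks, which inspect a whole branch and so violate the boundedness that we have used? Finally, the optimal exponent for $\mathsf K$ among uniform systems is not determined here, nor is the exact class of logics that have a uniform system with polynomially long branches.

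\end{document}
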